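# Optimal Markov $k$-Tree Approximation of Long-Memory Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding et al. (2018) observed that the $k$th-order Markov chain is one of many Markov backbone $k$-trees over a time series. We ask how much better the best $k$-tree can be, and answer this up to constant factors for Gaussian series with memory parameter $0<d<1/2$, including fractional Gaussian noise and ARFIMA processes. The chain loses information of order $1/k$ per variable. We prove that the optimal $k$-tree loses $k^{-1/(1-2d)}$ for $d<1/4$, $k^{-2}\log k$ for $d=1/4$, and $k^{-1-4d}$ for $d>1/4$. The lower bound holds for every Markov network of tree width $\le k$. The upper bound is attained by one explicit backbone $k$-tree that does not depend on the process. We also show that $k$-trees created in time order attain only $k^{-1-2d}$, and that the change of exponent at $d=1/4$ is caused by tree width rather than by the number of edges.

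## 1 Introduction

A joint distribution of many variables is often replaced by a Markov network of small tree width, on which inference is efficient. The quality of the replacement is measured by Kullback–Leibler divergence. Chow and Liu [1] found the optimal tree, and Srebro [14] showed that the problem is NP-hard for larger width. Ding et al. [4] introduced *backbone $k$-trees*, which contain the path $X_1X_2\cdots X_n$, and gave an $O(n^{k+1})$-time algorithm to optimize over them; see also [2]. They proposed these networks for time series, noting that the $k$th-order Markov chain is one of them.

This raises a question that the algorithm does not answer. *On a stationary series, how much better than the chain is the best $k$-tree, and what does it look like?* Stationarity might suggest that nothing is gained by treating some time points differently from others. Long-memory series are the natural test, because chains approximate them slowly.

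For these series the chain is known to lose order $1/k$ per variable [7, 8, 9]. Faster approximations have been built from hidden autoregressive components [13], whereas a Markov $k$-tree uses only the observed variables. In spatial statistics, Stein, Chi and Welty [16] found it useful to condition on some distant observations. Schäfer, Katzfuss and Owhadi [12] proved exponential accuracy of coarse-to-fine conditioning for Green's functions of local elliptic operators. Their theorem bounds sparsity rather than tree width, and does not cover fractional spectra. We know of no earlier determination of the optimal loss at a given tree width for a long-memory process.

In this paper we determine that loss. Per variable, for long series, its order is as follows.

| Memory parameter | Best $k$-tree | Best $k$-tree created in time order | $k$th-order chain |
|---|---|---|---|
| $0<d<1/4$ | $k^{-1/(1-2d)}$ | $k^{-1-2d}$ | $k^{-1}$ |
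| $d=1/4$ | $k^{-2}\log k$ | $k^{-3/2}$ | $k^{-1}$ |
| $1/4<d<1/2$ | $k^{-1-4d}$ | $k^{-1-2d}$ | $k^{-1}$ |

The transition occurs at Hurst index $d+1/2=3/4$. Our main result, Theorem 3, is a single formula valid for finite $n$. It shows that the backbone constraint costs only a constant factor. It also shows that bounded *total* loss, which requires a chain of order $\Omega(n)$, is achieved by a $k$-tree of width $O(n^{1-2d})$, $O(\sqrt{n\log n})$ or $O(n^{1/(1+4d)})$ in the three regimes, and that these widths are necessary.

Section 2 introduces the model and some inequalities. Section 3 proves the lower bound and constructs the matching backbone $k$-tree. Section 4 compares it with chains, time-ordered $k$-trees and general sparse networks. Section 5 concludes, and Appendix A proves the analytic preliminaries.

## 2 Markov $k$-Tree Model of a Time Series

### 2.1 $k$-Tree and Information Loss

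Let $V=\{1,\dots,n\}$.

**Definition 1.** A graph $G$ on $V$ is a *$k$-tree* if it has a *creation order*: an ordering in which the earlier neighbors $\pi(x)$ of the $j$th vertex $x$ form a clique of size $\min(j-1,k)$. It is a *backbone $k$-tree* if it contains all edges $\{x,x+1\}$.

For a density $P$ of $X_V$, put $P_G=\prod_x P(X_x\mid X_{\pi(x)})$. With $h$ denoting differential entropy, the *information loss* of $G$ is

$$D(G)=D_{KL}(P\parallel P_G)=\sum_{x\in V}h(X_x\mid X_{\pi(x)})-h(X_V).\tag{1}$$

The density $P_G$ minimizes $D_{KL}(P\parallel Q)$ among all $Q$ that factorize over the cliques of $G$ [14]. For $n>k$, every graph of tree width $\le k$ on $V$ extends to a $k$-tree on $V$. Hence a lower bound for $k$-trees applies to all Markov networks of tree width $\le k$, Gaussian or not.

### 2.2 Long-Memory Series

**Definition 2.** Let $0<d<1/2$. A centered stationary Gaussian series $(X_x)_{x\in\mathbb Z}$ has *memory parameter $d$* if

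$$\operatorname{Cov}(X_x,X_y)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i(x-y)\omega}f(\omega)\,d\omega,\qquad f(\omega)=|1-e^{i\omega}|^{-2d}g(\omega),$$

where $g$ is even, positive and $C^2$ on the circle.

This includes stationary invertible ARFIMA$(p,d,q)$ processes. It also includes fractional Gaussian noise of Hurst index $d+1/2$, for which $g$ is a multiple of $|1-e^{i\omega}|^{2+2d}\sum_{j\in\mathbb Z}|\omega+2\pi j|^{-2-2d}$.

We fix such a series. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $f$ and may change from line to line. Let $P$ be the law of $X_V$, let $\Sigma$ be its covariance matrix, and put $\Omega=\Sigma^{-1}$.

Let $\theta_r$ be the Fourier coefficients of $1/f$, and put $\Theta(x,y)=\theta_{x-y}$. Test vectors $u,v$ are finitely supported real functions on $\mathbb Z$. We write

$$\langle u,v\rangle=u^{\top}\Theta v,\qquad \|u\|^2=\langle u,u\rangle,\qquad \mathcal E(u)=\sum_{x<y}\frac{(u(x)-u(y))^2}{|x-y|^{1+2d}}.$$

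Both quadratic forms have Fourier symbols of order $|\omega|^{2d}$. Therefore

$$\|u\|^2\asymp\mathcal E(u),\qquad \|u\|^2\le C\sum_xu(x)^2,\qquad \|1_U\|^2\le C|U|^{1-2d}\ \text{ for intervals }U.\tag{2}$$

For $x$ in an interval $U$, let $\delta_U(x)\ge1$ be its distance from $\mathbb Z\setminus U$.

The next two lemmas collect standard tools. They are proved in Appendix A.

**Lemma 1.**

(a) *$\theta_r\sim-\kappa|r|^{-1-2d}$ as $|r|\to\infty$, for some $\kappa>0$.*

(b) *The best predictor of $X_x$ from its infinite past is $\sum_{r\ge1}\alpha_rX_{x-r}$, where $\alpha_r\sim\kappa' r^{-1-d}$ for some $\kappa'>0$.*

(c) *For finite $S$ and summable $a$,*
$$\operatorname{Var}\Big(\sum_x a_xX_x\,\Big|\,X_S\Big)=\sup\{(a^\top u)^2/\|u\|^2:\ u|_S=0\}.$$

(d) *For $u$ supported in $V$, $\ u^\top\Omega u=\inf\{\|u+v\|^2: v|_V=0\}$.*

**Lemma 2.**

(a) *For every $z$, $\ \sum_xu(x)^2(1+|x-z|)^{-2d}\le C\|u\|^2$. In particular, $\sum_{x\in U}u(x)^2\le C|U|^{2d}\|u\|^2$ for every interval $U$.*

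(b) *$\|u1_U\|\le C\|u\|$ for every interval $U$.*

(c) *If $U$ is a disjoint union of intervals of length at most $s$, each containing a zero of $u$, then $\sum_{x\in U}u(x)^2\le Cs\|u\|^2$.*

By Lemmas 1(a) and 2(a) and Cauchy–Schwarz, if $v$ vanishes at all points at distance less than $\delta\ge1$ from $x$, then

$$(\Theta v)(x)^2\le C\|v\|^2\sum_{r\ge\delta}r^{-2-2d}\le C\delta^{-1-2d}\|v\|^2.\tag{3}$$

Let $\Theta_V$ be the restriction of $\Theta$ to $V\times V$, and put $\Delta=\Theta_V-\Omega$.

**Lemma 3.** *For $u$ supported in $V$ and $x\in V$,*
$$c\|u\|^2\le u^\top\Omega u\le\|u\|^2,\qquad 0\le u^\top\Delta u\le\|u\|^2,\qquad \Delta_{xx}\le C\delta_V(x)^{-1-2d}.$$

*Proof.* The first two claims follow from Lemmas 1(d) and 2(b), since $u=(u+v)1_V$ when $v|_V=0$. Lemma 1(d) also gives $u^\top\Delta u=\sup_{v|_V=0}\langle u,v\rangle^2/\|v\|^2$. Take $u=1_{\{x\}}$ and apply (3). ∎

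## 3 Model Optimization

Define

$$T=\min\{n,\ k^{1/(1-2d)}\},\qquad t_R=\frac{R^{1-2d}}k,\qquad L(n,k)=\frac n{k^2}\int_k^Tr^{-4d}\,dr.$$

Note that $t_R\le1$ for $R\le T$. Throughout this section $k_0\le k\le n/k_0$ for a large constant $k_0$, so $T/k$ is large. With $R$ ranging over powers of two,

$$L(n,k)\asymp\sum_{k\le R\le T}\frac nR\,t_R^2.\tag{4}$$

Adding or deleting a bounded number of terms at either end changes this geometric sum by a bounded factor. Formula (4) describes both proofs: each time window of length $R$ costs about $t_R^2$, and the costs of different scales add.

### 3.1 Information Loss of Arbitrary $k$-Trees

We first find, in each window, a dependence that $G$ omits.

**Lemma 4.** *There is a constant $K$ with the following property. Let $G$ be a $k$-tree. Let $W\subset V$ be an interval of length $R$, with $Kk\le R\le T/K$ and $\delta_V\ge n/4$ on $W$. Then there are vectors $a,b$, supported on disjoint subsets of $W$ with no edge of $G$ between them, such that*
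$$\|a\|=\|b\|=1,\qquad a^\top\Omega b\ge c\,t_R.$$

*Proof.* The graph $G[W]$ has tree width $\le k$. By the separator theorem [11], there is a partition $W=A\cup S\cup B$ with $|S|\le k+1$, $|A|,|B|\le2R/3$, and no edge between $A$ and $B$. For large $K$ we have $|A|,|B|\ge R/4$. By (2), for some constant $C_1\ge1$,

$$\|1_A+1_B\|^2=\|1_W-1_S\|^2\le C_1k.$$

Since $\Delta$ is positive semidefinite, Lemma 3 gives, for every $A'\subseteq A$,

$$|1_{A'}^\top\Delta1_B|\le CR^2n^{-1-2d}\le (C/K)R^{1-2d}.\tag{5}$$

For large $K$ this is at most $k$.

**Case 1: $\|1_A\|^2\ge4C_1k$.** Then $\|1_A+1_B\|\le\frac12\|1_A\|$. Hence $\langle1_A,1_B\rangle\le-\frac12\|1_A\|^2$ and $\|1_B\|\le\frac32\|1_A\|$. By (5), $-1_A^\top\Omega1_B\ge\frac14\|1_A\|^2$. Normalizing $-1_A$ and $1_B$ gives $a^\top\Omega b\ge1/6\ge t_R/6$.

**Case 2: $\|1_A\|^2<4C_1k$.** Then $\|1_B\|^2\le9C_1k$. Choose $r_0$ such that $\theta_r\le-\frac\kappa2r^{-1-2d}$ for $r>r_0$. Each point of $A$ within distance $r_0$ of $B$ contributes at least $r_0^{-1-2d}$ to $\mathcal E(1_A)$. So there are at most $Ck$ such points.

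Delete these points from $A$ to obtain $A'$. Then $\|1_{A'}\|^2\le Ck$ by (2), and $|A'|\ge R/8$ for large $K$. Every pair in $A'\times B$ has distance in $(r_0,R]$, so

$$-\langle1_{A'},1_B\rangle\ge cR^2R^{-1-2d}=cR^{1-2d},$$

with $c$ independent of $K$. For large $K$, the correction (5) is at most half of this. Normalizing $-1_{A'}$ and $1_B$ gives $a^\top\Omega b\ge cR^{1-2d}/k$. ∎

To add these contributions over all windows and scales, we use the maximum-entropy view of covariance selection [3].

**Theorem 1.** *Every $k$-tree $G$ on $V$ satisfies $D(G)\ge cL(n,k)$.*

*Proof.* For each power of two $R\in[Kk,T/K]$, choose $N_R=\lceil n/(4R)\rceil$ disjoint windows $W$ of length $R$ in the middle half of $V$. This is possible for large $K$. Let $a_W,b_W$ be given by Lemma 4, and define

$$Z=\sum_Rt_R\sum_{|W|=R}(a_Wb_W^\top+b_Wa_W^\top),\qquad \Lambda=\sum_RN_Rt_R^2\asymp L(n,k).$$

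The matrix $Z$ vanishes on the diagonal and on the edges of $G$. Put $\widetilde Z=\Omega^{1/2}Z\Omega^{1/2}$. Lemma 4 gives $\operatorname{tr}\widetilde Z\ge c\Lambda$.

If vectors $u_W$ have disjoint supports, then for each pair $x,y$ at most two of the differences $u_W(x)-u_W(y)$ are nonzero. Thus $\mathcal E(\sum u_W)\le2\sum\mathcal E(u_W)$. By (2) and Lemma 3, the matrix with columns $\Omega^{1/2}a_W$, for $|W|=R$, therefore has bounded operator norm. The same holds for the $b_W$. It follows that

$$Y_R=\sum_{|W|=R}\Omega^{1/2}a_Wb_W^\top\Omega^{1/2}$$

has operator norm at most $C$. Its trace norm is at most $N_R$, because each summand has trace norm at most $1$.

Now $\widetilde Z=Y+Y^\top$ with $Y=\sum_Rt_RY_R$, and the $t_R$ grow geometrically. Hence

$$\|\widetilde Z\|_{\rm op}\le C\sum_Rt_R\le C,\qquad \|\widetilde Z\|_F^2\le C\sum_{R'\le R}t_{R'}t_RN_R\le C\Lambda .$$

For a small constant $\varepsilon>0$, let $P'=N(0,\Sigma+\varepsilon Z)$. This law has the same marginal as $P$ on every clique of $G$. So the sum of conditional entropies in (1) is the same for $P'$ as for $P$, and by the chain rule it is at least $h(P')$. Using $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, we obtain

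$$2D(G)\ge2h(P')-2h(P)=\log\det(\mathrm{Id}+\varepsilon\widetilde Z)\ge\varepsilon\operatorname{tr}\widetilde Z-\varepsilon^2\|\widetilde Z\|_F^2\ge c\Lambda.\qquad∎$$

### 3.2 A Multiscale Backbone $k$-Tree

The construction is a nested dissection of the time axis, in the sense of George [6]. Each separator samples the series densely near a cut and more sparsely at every larger distance from it.

Assume $k\ge60$. Let $m$ be the largest power of two with $60m\le k$, and let $N$ be the largest power of two with $N\le n$. Split $V$ into $N$ consecutive *cells* of one or two points. A *block* is the union of a dyadic interval of cells, and its *scale* is its number of cells. The blocks form a complete binary tree with root $V$.

**Definition 3.** Let $J$ be a block of scale $R$, and let $\mu>0$. For $0\le j\le\log_2R$, the *$j$-ends* of $J$ are its first and last sub-blocks of scale $R2^{-j}$. The set $\operatorname{hub}(J,\mu)$ is formed as follows. For each such $j$ with $(1+j)^2\le\mu$, let $q_j$ be the largest power of two not exceeding $\mu/(1+j)^2$. For each $j$-end $U$:

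1. if $q_j\ge R2^{-j}$, include all of $U$;
2. otherwise, split $U$ into $q_j$ blocks of equal scale and include the first point of each.

Each $j$-end contributes at most $2q_j$ points, so $|\operatorname{hub}(J,\mu)|\le7\mu$. The set grows with $\mu$. It contains the first point of $J$ if $\mu\ge1$, and equals $J$ if $\mu\ge R$. For a child $J'$ of $J$,

$$\operatorname{hub}(J,\mu)\cap J'\subseteq\operatorname{hub}(J',\mu).\tag{6}$$

Indeed, the $0$-end of $J'$ is subdivided at least as finely as that of $J$. For $j\ge1$, a $j$-end of $J$ inside $J'$ is a $(j-1)$-end of $J'$, and $q_{j-1}\ge q_j$.

**Definition 4.** Let $J\ne V$ be a block of scale $R$. For $0\le i<\log_2(N/R)$, let $J_i$ be the sibling of the block of scale $2^iR$ that contains $J$. The blocks $J,J_0,J_1,\dots$ partition $V$. Label the tree edge from $J$ to its parent with

$$S_J=\operatorname{hub}(J,m)\ \cup\ \bigcup_i\operatorname{hub}\Big(J_i,\frac m{(1+i)^2}\Big)\ \cup\ \big(\{1+\max J\}\cap V\big).$$

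The *bag* of a tree node is the union of the labels of its incident edges.

**Proposition 1.** *The bags form a tree decomposition of the backbone and have size at most $k$. The bags of $J$ and its parent intersect in $S_J$. A point outside $S_J$ occurs only on the side of that edge which contains its cell.*

*Proof.* We have $|S_J|\le7m+7m\pi^2/6+1\le20m$, so each bag has at most $60m\le k$ points. The label above a cell contains the cell and the next point. Hence every backbone edge lies in a bag.

It remains to check that if $x\in S_J$, then $x$ is also in the label of the next edge, if any, on the way to the cell of $x$.

- If $x\in J$, this is (6).
- If $x\in J_0$, then $x\in\operatorname{hub}(J_0,m)\subseteq S_{J_0}$. This includes the case $x=1+\max J$, which is then the first point of $J_0$.
- If $x\in J_i$ with $i\ge1$, let $J^+$ be the parent of $J$. Then $J_i=(J^+)_{i-1}$, and either $x\in\operatorname{hub}(J_i,m/i^2)$ or $x=1+\max J^+$. So $x\in S_{J^+}$.

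Thus the edges whose labels contain $x$ form a subtree containing the cell of $x$. The remaining claims follow. ∎

Make every bag a clique, and extend the resulting graph to a $k$-tree $G_{n,k}$ by any fixed rule. It is a backbone $k$-tree and does not depend on $f$.

We bound its loss by a sum over separators, as in [10]. Put

$$A_J=J\setminus S_J,\qquad B_J=V\setminus(J\cup S_J),\qquad M_J=I(X_{A_J};X_{B_J}\mid X_{S_J}).$$

Generate the root bag according to $P$. Then, in top-down order, generate the new points of the bag of each $J$ from their conditional law given $X_{S_J}$. The resulting density factorizes over $G_{n,k}$. At step $J$, the new points lie in $A_J$ and the previously generated points lie in $B_J\cup S_J$. The chain rule gives

$$D(G_{n,k})\le\sum_{J\ne V}M_J.\tag{7}$$

### 3.3 Information Loss of the Backbone $k$-Tree

Fix $\eta=\frac12\min\{d,1-2d\}$. For a block $J\ne V$ of scale $R$, define a weight $\lambda=\lambda_J$ on $V$ by

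$$\lambda(x)=\frac{R^\eta}k\,\delta_J(x)^{1-\eta}\quad(x\in J),\qquad \lambda(y)=\frac{4^{\eta i}R^\eta}k\,\delta_{J_i}(y)^{1-\eta}\quad(y\in J_i).$$

Since $\eta+2d<1$, summing over the distances to the endpoints gives

$$\sum_{x\in J}\lambda(x)\delta_J(x)^{-1-2d}\le Ct_R,\qquad\sum_{y\in J_i}\lambda(y)\delta_{J_i}(y)^{-1-2d}\le C2^{\eta i}t_{2^iR}.\tag{8}$$

**Lemma 5.** *If $u$ vanishes on $S_J$, then $\sum_{x\in V}u(x)^2/\lambda(x)\le C\|u\|^2$.*

*Proof.* Let $J'$ be any block, of scale $R'$, and suppose $u$ vanishes on $\operatorname{hub}(J',\mu)$. Each $j$-end $U$ of $J'$ satisfies

$$\sum_{x\in U}u(x)^2\le C\,\frac{R'2^{-j}(1+j)^2}\mu\,\|u\|^2 .$$

If $(1+j)^2>\mu$, this follows from Lemma 2(a). Otherwise either $u$ vanishes on $U$ or Lemma 2(c) applies.

For $x\in J'$, take the largest $j$ such that a $j$-end contains $x$. Then $\delta_{J'}(x)\ge R'2^{-j-1}$. Therefore

$$\sum_{x\in J'}\frac{u(x)^2}{(R')^\eta\,\delta_{J'}(x)^{1-\eta}}\le\frac C\mu\sum_j2^{-\eta j}(1+j)^2\|u\|^2\le\frac C\mu\|u\|^2.$$

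Apply this to $(J,m)$ and to each $(J_i,m/(1+i)^2)$. Since $m\asymp k$, the block $J$ contributes at most $C\|u\|^2$ to the sum in the lemma. The block $J_i$ contributes at most $C2^{-\eta i}(1+i)^2\|u\|^2$, and these bounds are summable. ∎

**Lemma 6.** *With the supremum taken over nonzero $v$ supported in $B_J$,*
$$M_J\le C\sum_{x\in A_J}\lambda(x)\sup_v\frac{(\Theta v)(x)^2+\Delta_{xx}\,v^\top\Delta v}{\|v\|^2}.\tag{9}$$

*Proof.* Write $A=A_J$ and $B=B_J$, and assume both are nonempty, since otherwise $M_J=0$. Given $X_{S_J}$, the precision matrix of $X_{A\cup B}$ is the restriction of $\Omega$. Hence $M_J=-\frac12\sum_l\log(1-\sigma_l^2)$, where the $\sigma_l$ are the singular values of $\Omega_{AA}^{-1/2}\Omega_{AB}\Omega_{BB}^{-1/2}$.

For $a$ supported in $A$ and $b$ supported in $B$, we have $a=(a+b)1_J$. Lemmas 2(b) and 3 give $(a+b)^\top\Omega(a+b)\ge c\,a^\top\Omega a$. Minimizing over $b$ shows that $1-\sigma_l^2\ge c$ for all $l$. Thus

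$$M_J\le C\sum_l\sigma_l^2=C\operatorname{tr}(\Omega_{AA}^{-1}F),\qquad F=\Omega_{AB}\Omega_{BB}^{-1}\Omega_{BA}\succeq0.$$

By Lemmas 3 and 5, $\Omega_{AA}^{-1}\preceq C\operatorname{diag}(\lambda)$. So $M_J\le C\sum_{x\in A}\lambda(x)F_{xx}$.

Finally, $F_{xx}=\sup_v(\Omega v)(x)^2/(v^\top\Omega v)$. Substitute $\Omega=\Theta_V-\Delta$, and use Lemma 3 and $(\Delta v)(x)^2\le\Delta_{xx}\,v^\top\Delta v$. ∎

**Theorem 2.** *$D(G_{n,k})\le CL(n,k)$.*

*Proof.* We sum (9) over the $N/R$ blocks of each scale $R$. If $R\le m$, then $A_J$ is empty and $M_J=0$.

**Scales $R>T$.** These occur only when $T<n$, in which case $t_T=1$. By (3), Lemma 3 and $\delta_V\ge\delta_J$, the supremum in (9) is at most $C\delta_J(x)^{-1-2d}$. Then (8) gives $M_J\le Ct_R$. These scales contribute at most

$$C\sum_{R>T}\frac nR\,t_R\le C\frac nT\,t_T^2\le CL(n,k).$$

**Scales $m<R\le T$: the term containing $\Theta$.** Lemma 5 and Cauchy–Schwarz give

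$$(\Theta v)(x)^2\le C\|v\|^2\sum_i\sum_{y\in J_i}\lambda(y)|x-y|^{-2-4d}.$$

For $x\in J$ and $y\in J_i$ we have $\delta_{J_i}(y)\le|x-y|$. So the inner sum is at most

$$Ck^{-1}4^{\eta i}R^\eta\operatorname{dist}(x,J_i)^{-4d-\eta}.$$

Let $p_i$ be the number of blocks of scale $R$ strictly between $J$ and $J_i$. Since $\delta_J(x)\le R$, we have $\operatorname{dist}(x,J_i)\ge\delta_J(x)+p_iR\ge(1+p_i)\delta_J(x)$. As $4d+2\eta<2$, the contribution of $J_i$ to (9) is at most

$$C\frac{4^{\eta i}R^{2\eta}}{k^2(1+p_i)^{2d}}\sum_{x\in J}\delta_J(x)^{1-4d-2\eta}\le C\,t_R^2\,4^{\eta i}(1+p_i)^{-2d}.$$

As $J$ ranges over the blocks of scale $R$, the number $p_i$ is equidistributed on $\{0,\dots,2^i-1\}$. The average of $(1+p_i)^{-2d}$ is therefore at most $C4^{-di}$. Since $\eta<d$, the sum over $i$ converges. Scale $R$ thus contributes at most $C(n/R)t_R^2$. By (4), the total over these scales is at most $CL(n,k)$.

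**Scales $m<R\le T$: the term containing $\Delta$.** Lemmas 3 and 5 and inequality (8) give

$$v^\top\Delta v\le\Big(\sum_y|v(y)|\Delta_{yy}^{1/2}\Big)^2\le C\|v\|^2\sum_{y\in V\setminus J}\lambda(y)\Delta_{yy}\le C(N/R)^\eta t_N\|v\|^2.$$

Also $v^\top\Delta v\le\|v\|^2$.

Suppose $p$ blocks of scale $R$ lie between $J$ and the nearer end of $V$. Then $\delta_V\ge(1+p)\delta_J$ on $J$, so by (8),

$$\sum_{x\in J}\lambda(x)\Delta_{xx}\le Ct_R(1+p)^{-1-2d}.$$

Summing over $J$, scale $R$ contributes at most $Ct_R\min\{1,(N/R)^\eta t_N\}$.

If $T<n$, the sum over $R\le T$ is at most $C=Ct_T^2$. If $T=n$, it is at most $Ct_N^2\le Ct_T^2$, because $\eta<1-2d$. In both cases it is at most $CL(n,k)$.

The theorem now follows from (7). ∎

Combining Theorems 1 and 2 and evaluating the integral gives our main result.

**Theorem 3.** *For a series with memory parameter $d$, there is a constant $k_0$ such that for $k_0\le k\le n/k_0$,*
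$$\min_{k\text{-trees }G}D(G)\ \asymp\ D(G_{n,k})\ \asymp\ \frac n{k^2}\int_k^{\min\{n,\,k^{1/(1-2d)}\}}r^{-4d}\,dr.$$
*In particular, when $n\ge k^{1/(1-2d)}$, the optimal loss per variable has order*
$$k^{-1/(1-2d)}\ \ (d<\tfrac14),\qquad k^{-2}\log k\ \ (d=\tfrac14),\qquad k^{-1-4d}\ \ (d>\tfrac14).$$

The optimal loss is nonincreasing in $k$. Solving $L(n,k)\asymp\varepsilon$ therefore gives the following.

**Corollary 1.** *Fix $\varepsilon>0$. As $n\to\infty$, the least tree width that permits total loss at most $\varepsilon$ is*
$$\Theta(n^{1-2d})\ \ (d<\tfrac14),\qquad\Theta(\sqrt{n\log n})\ \ (d=\tfrac14),\qquad\Theta(n^{1/(1+4d)})\ \ (d>\tfrac14).$$
*The same holds for backbone $k$-trees.*

## 4 Comparison with Other Topologies

### 4.1 Markov Chains and Time-Ordered $k$-Trees

The separators of $G_{n,k}$ contain points on both sides of each cut. We show that time order cannot reproduce their effect.

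**Definition 5.** A $k$-tree is *causal* if $1,2,\dots,n$ is a creation order for it.

The $k$th-order chain is causal. Part (a) below recovers its known rate [7, 8, 9] under our assumptions.

**Theorem 4.** *Let $k\ge4$, and let $n$ be sufficiently large in terms of $k$ and $f$.*

(a) *The $k$th-order chain has loss $\asymp n/k$.*

(b) *The minimum loss of a causal $k$-tree is $\asymp nk^{-1-2d}$. This order is attained by a causal backbone $k$-tree.*

*Proof.* Let $h_\infty$ be the entropy rate and $\sigma^2$ the innovation variance. Let $S$ be a finite set of points before $x$. By Lemma 1(b,c),

$$h(X_x\mid X_S)-h_\infty=\tfrac12\log\Big(1+\frac{e_x(S)}{\sigma^2}\Big),\qquad e_x(S)=\sup_{u|_S=0}\frac{\big(\sum_r\alpha_ru(x-r)\big)^2}{\|u\|^2}.$$

The quantities $e_x(S)$ are bounded by $\operatorname{Var}X_0$, and $h(X_V)=nh_\infty+o(n)$. By (1), it suffices to estimate $e_x(\pi(x))$ for large $x$.

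(a) Let $S$ consist of the preceding $k$ points. Lemma 2(a) gives $e_x(S)\le C\sum_{r>k}\alpha_r^2r^{2d}\le C/k$. For the reverse bound, let $u$ be the indicator of the lags in $(Kk,2Kk]$, with $K$ a large constant. By (2), $e_x(S)\ge ck^{-2d}/k^{1-2d}=c/k$.

(b) Let $|S|\le k$. Take $u(x-r)=\alpha_r$ outside $S$ and $u=0$ on $S$, truncated at a large lag. By (2),

$$e_x(S)\ge c\sum_{r:\,x-r\notin S}\alpha_r^2\ge ck^{-1-2d}.$$

For the upper bound, put $m=\lfloor k/4\rfloor$ and

$$S_x=\bigcup_{i\ge0:\ (1+i)^2\le m}\{1\le y<x:\ x-y\le2^im,\ \ 2^i(1+i)^2\text{ divides }y\}.$$

Then $|S_x|\le2m\pi^2/6\le k$ and $x\in S_{x+1}\subseteq S_x\cup\{x\}$. We may therefore choose inductively sets $\pi(x)\supseteq S_x$ of size $\min(x-1,k)$ with $\pi(x+1)\subseteq\pi(x)\cup\{x\}$. They define a causal backbone $k$-tree.

Let $x>2^{\sqrt m}m$, and let $u$ vanish on $S_x$. Then $u(x-r)=0$ for $1\le r\le m$. For every $i\ge1$,

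$$\sum_{1\le r\le2^im}u(x-r)^2\le C2^i(1+i)^2\|u\|^2.$$

This follows from Lemma 2(c) if $(1+i)^2\le m$, and from Lemma 2(a) otherwise. Applying Cauchy–Schwarz on each range $2^{i-1}m<r\le2^im$ gives

$$\Big|\sum_r\alpha_ru(x-r)\Big|\le C\sum_{i\ge1}(2^im)^{-1/2-d}\,2^{i/2}(1+i)\|u\|\le Cm^{-1/2-d}\|u\|.$$

Hence $e_x(\pi(x))\le e_x(S_x)\le Ck^{-1-2d}$. ∎

Write $h_j=h(X_0\mid X_{-1},\dots,X_{-j})$. The proof of (a) gives $h_j-h_\infty\asymp1/j$. The loss of the chain is exactly $\sum_{j=k}^{n-1}(h_k-h_j)$, which is at least $c(n-Ck)/k$. Bounded total loss therefore requires a chain of order $\Omega(n)$, in contrast to Corollary 1.

### 4.2 Sparse Networks of Unrestricted Tree Width

A $k$-tree has fewer than $kn$ edges. With the same edge budget and no restriction on width, the exponent $1+4d$ is achievable for every $d$. The proof uses random sparsification in the manner of Spielman and Srivastava [15].

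**Proposition 2.** *For large $n$ and $\log n\le k\le n$, some Gaussian Markov network $Q$ with at most $kn$ edges satisfies*
$$D_{KL}(P\parallel Q)\le C(nk^{-1-4d}+\log n).$$

*Proof.* Keep each pair $e=\{x,y\}\subset V$ independently with probability $p_e=\min\{1,(k/|x-y|)^{1+2d}\}$, and let $\xi_e$ indicate that it is kept. The expected number of kept pairs is at most $Ckn$. With $b_e=1_{\{x\}}-1_{\{y\}}$, put

$$\Gamma=\Theta_V+\sum_e(1-\xi_e/p_e)\,\theta_{x-y}\,b_eb_e^\top .$$

This matrix vanishes on every discarded pair. We can write

$$\Sigma^{1/2}\Gamma\Sigma^{1/2}=\mathrm{Id}+\widetilde\Delta+Z,\qquad\widetilde\Delta=\Sigma^{1/2}\Delta\Sigma^{1/2},$$

where $Z=\sum_eZ_e$ is a sum of independent centered symmetric matrices.

Since $b_e^\top\Sigma b_e\le C$, we have $\|Z_e\|_{\rm op}\le Ck^{-1-2d}$. For $u$ supported in $V$, we also have $\sum_e|\theta_{x-y}|(b_e^\top u)^2\le C\mathcal E(u)\le Cu^\top\Omega u$. Hence $\sum_e\mathbb EZ_e^2\preceq Ck^{-1-2d}\,\mathrm{Id}$. The matrix Bernstein inequality [17] yields

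$$\Pr(\|Z\|_{\rm op}>1/2)\le2n\exp(-ck^{1+2d})=o(1).$$

Moreover,

$$\mathbb E\|Z\|_F^2\le C\sum_{e:\,|x-y|>k}\theta_{x-y}^2/p_e\le Cnk^{-1-4d}.$$

Lemmas 2(a) and 3 give $\Sigma\preceq C\operatorname{diag}(\delta_V^{2d})$ and $0\preceq\widetilde\Delta\preceq C\,\mathrm{Id}$. Consequently

$$\|\widetilde\Delta\|_F^2\le C\operatorname{tr}(\Sigma\Delta)\le C\sum_x\delta_V(x)^{-1}\le C\log n.$$

By Markov's inequality, some outcome has at most $Ckn$ edges, $\|Z\|_{\rm op}\le1/2$, and $\|Z\|_F^2\le Cnk^{-1-4d}$. Take $Q=N(0,\Gamma^{-1})$. Since $s-1-\log s\le(s-1)^2$ for $s\ge1/2$, we get $2D_{KL}(P\parallel Q)\le\|\widetilde\Delta+Z\|_F^2$. Running the argument with a small constant multiple of $k$ brings the number of edges below $kn$. ∎

For $d<1/4$ we have $1+4d>1/(1-2d)$. So when, for example, $\log n\le k\le n^{(1-2d)/2}$, these networks beat every $k$-tree by a power of $k$. No argument based only on the number of edges could give Theorem 1 in that regime.

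## 5 Concluding Remarks

We have determined, up to constant factors, the least information loss with which a network of tree width $k$ can approximate a Gaussian long-memory series. The chain is polynomially worse than the optimum for every $0<d<1/2$. One explicit backbone topology has the optimal order for all these series at once, so reaching that order requires no search over topologies.

Formula (4) explains the transition. Above Hurst index $3/4$, most of the loss arises in windows of length about $k$. Below it, most arises in windows of length about $k^{1/(1-2d)}$, the largest in which $k$ observations can still estimate the local mean. At $3/4$, all intermediate scales contribute equally.

Our constants depend on the spectral density and have not been optimized, so the results do not establish an advantage at small widths. The leading constants, and the corresponding rates for non-Gaussian series, remain open.

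## Appendix A

**Proof of Lemma 1.** We use the following fact. Suppose $a$ is summable with $a_r\sim\kappa r^{-s}$ as $r\to+\infty$, where $1<s<2$, and $b_r=O(|r|^{-2})$. Then $r^s(a*b)_r\to\kappa\sum_jb_j$. Indeed, dominated convergence handles the terms $a_{r-j}b_j$ with $|j|\le r/2$, and the others total $O(r^{-2})$.

(a) The Fourier coefficients of $|1-e^{i\omega}|^{2d}$ are

$$\frac{(-1)^r\,\Gamma(2d+1)}{\Gamma(d+r+1)\Gamma(d-r+1)}\sim-\frac{\Gamma(2d+1)\sin\pi d}{\pi}\,|r|^{-1-2d}.$$

Those of $1/g$ are $O(|r|^{-2})$ and sum to $1/g(0)>0$. Apply the fact.

(b) Let $c_r$ be the Fourier coefficients of $\log g$, and put $\varphi(z)=\sum_{r\ge1}c_rz^r$. The Szegő factorization gives $1-\sum_r\alpha_rz^r=(1-z)^de^{-\varphi(z)}$.

Since $\sum r^4c_r^2<\infty$, both $\varphi$ and $e^{-\varphi}$ lie in the Sobolev algebra $W^{2,2}$ of the circle. So the coefficients of $e^{-\varphi}$ are $O(r^{-2})$, and they sum to $e^{-\varphi(1)}>0$. The coefficients of $(1-z)^d$ are asymptotic to $r^{-1-d}/\Gamma(-d)<0$. Apply the fact again.

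(c), (d) Work in $L^2(d\omega/(2\pi f))$, where the Fourier transform $\hat u$ has norm $\|u\|$. The map $\sum a_xX_x\mapsto f\hat a$ is an isometry into this space, and the inner product of $f\hat a$ with $\hat u$ is $a^\top u$.

For any $\phi$ in the space, $\phi/f$ is integrable. So $\phi$ is orthogonal to all $\hat u$ with $u|_S=0$ exactly when the Fourier coefficients of $\phi/f$ vanish outside $S$. Thus the closure of $\{\hat u:u|_S=0\}$ is the orthogonal complement of the image of the span of $X_S$.

Projecting $f\hat a$ onto this closure gives (c). For $S=V$, the squared distance of $\hat u$ from the closure is $\sup_a(a^\top u)^2/(a^\top\Sigma a)=u^\top\Omega u$, with $a$ supported in $V$. This gives (d). ∎

**Proof of Lemma 2.**

(a) This is a fractional Hardy inequality, and we use an averaging argument in the style of Dyda [5]. By translation and reflection it suffices to bound $F=\sum_{x\ge1}u(x)^2x^{-2d}$.

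For an integer $M\ge2$, average the inequality $u(x)^2\le2(u(x)-u(y))^2+2u(y)^2$ over $Mx<y\le2Mx$. Multiply by $x^{-2d}$ and sum over $x$. The difference terms total at most $C_M\mathcal E(u)$. The coefficient of $u(y)^2$ is

$$\frac2M\sum_{y/(2M)\le x<y/M}x^{-1-2d}\le8M^{2d-1}y^{-2d}.$$

Choose $M$ with $8M^{2d-1}\le1/2$. Then $F\le C\mathcal E(u)+F/2$, and (2) finishes the proof.

(b) We have $\mathcal E(u1_U)\le\mathcal E(u)+C\sum_{x\in U}u(x)^2\delta_U(x)^{-2d}$. Apply (a) at both endpoints of $U$.

(c) First let $U$ be one interval containing a zero $z$ of $u$. Let $\mathcal E_U$ be the part of $\mathcal E(u)$ coming from pairs inside $U$. Choose intervals $\{z\}=U_0\subset\dots\subset U_l=U$ with $|U_j|=\min(2^j,|U|)$, and let $\bar u_j$ be the mean of $u$ on $U_j$. Then

$$\sum_{x\in U_j}(u(x)-\bar u_j)^2=\frac1{|U_j|}\sum_{x<y\in U_j}(u(x)-u(y))^2\le|U_j|^{2d}\mathcal E_U.$$

It follows that $|\bar u_j-\bar u_{j-1}|^2\le2\cdot2^{-(1-2d)j}\mathcal E_U$. Since $\bar u_0=0$, summing the square roots gives $\bar u_l^2\le C\mathcal E_U$. Therefore $\sum_{x\in U}u(x)^2\le C|U|\mathcal E_U$.

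For disjoint intervals, the quantities $\mathcal E_U$ sum to at most $\mathcal E(u)$. ∎
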